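# A Sharp Detection Threshold for Functional Covariance in Sparse Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The first singular value of the cross-covariance operator measures the dependence between two random trajectories. We determine how large it must be for the dependence to be detectable from a bounded number of noisy measurements per subject. The setting is a pair of Gaussian processes, observed at mutually independent random times. Their cross-covariance has any rank and lies in a Sobolev ball of order $\alpha>1$; their means and auto-covariances are unknown and only assumed continuous. There is a sharp threshold at a constant multiple of $n^{-\alpha/(2\alpha+1)}$, and we identify the constant through an extremal problem. Below the threshold, every test of vanishing size has vanishing worst-case power. Above it, a permutation test has power tending to one. This test does not use the order or radius of the ball, so adaptation costs nothing, even in the constant. For the Hilbert–Schmidt norm, adaptation costs a power of $\log\log n$. For cross-covariances of rank one we obtain the limiting minimax power curve in closed form. The same results hold for testing independence against maximal correlation, for two real variables whose copula density lies in such a ball.

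*Key words and phrases:* adaptive testing, cross-covariance, functional data analysis, maximal correlation, permutation test, phase transition, singular value

## 1. Introduction

When two trajectories are recorded on the same subjects, the first question is whether they are related at all. In longitudinal studies it must be answered from a few noisy measurements per subject. Yang, Müller and Stadtmüller (2011) proposed to describe the relation by the singular value decomposition of the cross-covariance operator, with the first singular value $\sigma_1$ serving as a functional covariance. Their error bound for $\sigma_1$ is at best of order $n^{-1/4}$. They assessed significance by reshuffling the pairing of the two processes, a procedure they called heuristic, and they stressed how sensitive functional correlation measures can be to smoothing parameters. Two questions arise. How large must $\sigma_1$ be before any method can tell it from zero? And what is lost because the right amount of smoothing is unknown?

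Optimality theory for such questions has mainly used $L_2$ distances. For ordinary bivariate data of smoothness $\alpha$, quadratic statistics attain the optimal separation rate $n^{-\alpha/(2\alpha+1)}$, and their adaptive versions lose logarithmic or iterated logarithmic factors (Berrett *et al.*, 2021; Albert *et al.*, 2022). In the white noise model, minimax power stays below one at every finite multiple of the $L_2$ rate (Ermakov, 1990; Ingster and Suslina, 2003), and a $\log\log n$ loss for adaptation is unavoidable (Spokoiny, 1996). Sharp thresholds are known for the supremum norm, whose rates already contain a logarithm (Lepski and Tsybakov, 2000; Dümbgen and Spokoiny, 2001). For sparse longitudinal data, Zhu *et al.* (2024) developed an independence test, but we know of no exact optimality result.

We show that $\sigma_1$ has a sharp threshold at the pure power rate. The results assume Gaussian processes, independent sampling of the two processes, a cross-covariance of Sobolev order $\alpha>1$, and unknown continuous marginal characteristics. One permutation test attains the threshold for all orders and radii at once. The design, the noise and the auto-covariances enter only through a single information index. Rank-one alternatives turn out not to be least favourable: further singular components can make the first one harder to detect.

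The closest earlier work concerns spiked random matrices, beginning with the phase transition of Baik *et al.* (2005). Power envelopes of the form found below were obtained for parametric spiked models by Onatski *et al.* (2013) and Johnstone and Onatski (2020), and Du *et al.* (2026) study optimal spectral methods for two-view models. For a rank-one signal in noise with a known variance profile, Guionnet *et al.* (2022) relate the threshold to an operator norm of the profile. We borrow three tools from this literature: cycle statistics (Mossel *et al.*, 2015; Kong and Valiant, 2017; Banerjee and Ma, 2022), sub-Gaussian second moment bounds (Perry *et al.*, 2018), and the conditioning argument of Janson (1995). Our problem differs in that the alternative is an arbitrary smooth operator, with no given prior, rank, profile or dimension. The main new step reduces every such operator to a single extremal problem.

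Section 2 introduces the critical constant and Section 3 the test. The main results are stated in Section 4 and carried over to maximal correlation in Section 5. Section 6 discusses limitations. Assumptions and proofs are in the Appendix.

## 2. Singular Values and the Critical Constant

Let $X$ and $Y$ be processes on $[0,1]$ with cross-covariance $C(s,t)=\operatorname{cov}(X(s),Y(t))$. We identify a kernel with its integral operator and with its matrix in the basis $e_1=1$, $e_j(s)=\sqrt2\cos\{\pi(j-1)s\}$. We write $\|\cdot\|$ for operator norms and vector norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, $\|\cdot\|_\infty$ for the supremum of a function or kernel, and $\circ$ for the entrywise product. The functional covariance is

$$\sigma_1=\|C\|=\sup_{\|\phi\|=\|\psi\|=1}\operatorname{cov}(\langle\phi,X\rangle,\langle\psi,Y\rangle).\tag{1}$$

Smoothness is measured by the Sobolev balls

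$$\Theta(\alpha,R)=\Big\{C:\ \sum_{j,l}j^{2\alpha}C_{jl}^2\le R^2,\ \ \sum_{j,l}l^{2\alpha}C_{jl}^2\le R^2\Big\},\qquad \alpha>1.\tag{2}$$

The following observation motivates the constant. Multiplying the rows and columns of $C$ by random signs changes neither (1) nor (2). What survives is the products of entries around closed paths, and the sum of their squares grows with the path length at a rate set by $\|C\circ C\|$. We therefore ask how large $\|C\|$ can be when $\|C\circ C\|$ and the roughness are bounded.

For a kernel $F$ on $(0,\infty)^2$, let $F^2$ denote its pointwise square and put

$$\varrho(F)^2=\max\Big\{\iint\omega^{2\alpha}F(\omega,\nu)^2\,d\omega\, d\nu,\ \iint\nu^{2\alpha}F(\omega,\nu)^2\,d\omega\, d\nu\Big\}.$$

Define

$$\kappa_\alpha=\sup\{\|F\|:\ \|F^2\|\le1,\ \varrho(F)\le1\}.\tag{3}$$

Rescaling $F$ to $ab\,F(b\omega,b\nu)$ shows that $\kappa_\alpha$ is the best constant in

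$$\|F\|\le\kappa_\alpha\,\|F^2\|^{\alpha/(2\alpha+1)}\varrho(F)^{1/(2\alpha+1)}.\tag{4}$$

With Hilbert–Schmidt norms in place of the two operator norms, (3) would be the classical extremal problem of $L_2$ testing.

**Proposition.** *Let $\alpha>1$, $\kappa'_\alpha=(4\alpha+1)^{1/2}(4\alpha+2)^{-\alpha/(2\alpha+1)}$ and $I_\alpha=\int_0^\infty(1+\omega^{2\alpha})^{-2}d\omega$. Then*

$$\kappa'_\alpha<\kappa_\alpha\le\big\{16\alpha^2(4\alpha-1)^{1/(2\alpha)-2}I_\alpha\big\}^{\alpha/(2\alpha+1)}.$$

For example, $1.19<\kappa_2<1.26$. The smaller number $\kappa'_\alpha$ will be the critical constant for cross-covariances of rank one.

## 3. Testing Methods

### 3.1 Sparse data and their information

Each of $n$ independent subjects supplies

$$U_l=X(S_l)+\varepsilon_l,\quad l\le L,\qquad V_l=Y(T_l)+\varepsilon'_l,\quad l\le L',\tag{5}$$

together with the times $\mathbf S=(S_l)$ and $\mathbf T=(T_l)$. The counts $L,L'$ are bounded, and the times have densities $f_X,f_Y$. We call $(\mathbf S,\mathbf U)$ the $X$-record and $(\mathbf T,\mathbf V)$ the $Y$-record.

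The threshold depends on the marginal laws, so we use a local model $\mathcal P_n$. It consists of all Gaussian pairs whose means and auto-covariances are within $1/\log n$, in supremum norm, of arbitrary fixed continuous reference functions. The test does not know these functions.

Let $\Sigma_{\mathbf S}$ be the covariance matrix of $\mathbf U$ given $\mathbf S$ under the reference law. Define a self-adjoint operator by

$$\langle\varphi,\mathcal I_X\varphi\rangle=E\{\varphi(\mathbf S)^{\rm T}\Sigma_{\mathbf S}^{-1}\varphi(\mathbf S)\}.\tag{6}$$

The eigenvalues of $\Sigma_{\mathbf S}$ are bounded away from zero and infinity, so $\mathcal I_X$ and its inverse are bounded. Separating the diagonal terms in (6) shows that $\mathcal I_X$ is an integral operator with bounded kernel plus multiplication by the positive continuous function

$$\iota_X(s)=f_X(s)\,E\{L\,(\Sigma_{\mathbf S}^{-1})_{11}\mid S_1=s\}.$$

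With $\mathcal I_Y$ and $\iota_Y$ defined likewise, set

$$v=\Big(\int\iota_X^{-2}\int\iota_Y^{-2}\Big)^{1/2},\qquad K=\Big(\frac{nR^2}{v}\Big)^{1/(2\alpha+1)},\qquad r_n=RK^{-\alpha}=\Big(\frac{vK}{n}\Big)^{1/2}.\tag{7}$$

### 3.2 Estimating the cross-covariance coefficients

Set aside $\lceil n^{3/4}\rceil$ subjects as a preliminary sample. From them, estimate the laws of the counts empirically. Estimate the densities, means and auto-covariances by histograms with $\lceil\log n\rceil$ bins per axis, using symmetrized products of two distinct measurements for the auto-covariances. Estimate each error variance by the average, over bins, of the variance of the measurements minus the estimated auto-covariance on the diagonal.

Substituting these estimates gives $\hat\Sigma_{\mathbf S}$ and $\hat{\mathcal I}_X$. Each remaining subject receives scores

$$x_j=(\hat{\mathcal I}_X^{-1}e_j)(\mathbf S)^{\rm T}\,\hat\Sigma_{\mathbf S}^{-1}\{\mathbf U-\hat\mu_X(\mathbf S)\},\tag{8}$$

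and analogous scores $y_l$. If the preliminary estimates do not make these inverses well defined, all scores are set to zero.

Let $k_n=\lceil(\log n)^{1/2}\rceil$. Divide the remaining subjects into $g=k_n^3$ groups of equal size $m$, discarding fewer than $g$ of them, so that $N=gm\sim n$. Let $\hat M_i$ be the unbiased sample cross-covariance matrix of $x$ and $y$ in group $i$. Let $M$ be its expectation given the preliminary sample.

### 3.3 Cycle statistics and reshuffling

For a weight matrix $W$ with finitely many nonzero entries, put

$$\operatorname{cyc}_W(Q_1,\dots,Q_{2k})=\operatorname{tr}\{(W\circ Q_1)(W\circ Q_2)^{\rm T}\cdots(W\circ Q_{2k-1})(W\circ Q_{2k})^{\rm T}\}.$$

With $(g)_r=g(g-1)\cdots(g-r+1)$, define

$$Z_k(W)=\frac{N^k}{(g)_{2k}}\sum_{i_1,\dots,i_{2k}\ \text{distinct}}\operatorname{cyc}_W(\hat M_{i_1},\dots,\hat M_{i_{2k}}).\tag{9}$$

This is an unbiased estimator of $\operatorname{tr}\{(HH^{\rm T})^k\}$, where $H=N^{1/2}\,W\circ M$. For $k=1$ it is a quadratic statistic. For large $k$ it responds to the first singular value of $H$.

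The weights range over a class $\mathcal W_n$. Let $J=\lceil k_n^{1/3}\rceil$. Choose a power of two $w$ with $\exp\{(\log n)^{3/4}\}\le w\le n^{1/3}$, and a nonzero $J\times J$ integer matrix $\Omega$ with entries in $[-J,J]$. Call $\{(a-1)w+1,\dots,aw\}$ block $a$. Set

$$W_{jl}=\Omega_{ab}/(w\|\Omega\circ\Omega\|)^{1/2}\qquad\text{for $j$ in block $a$ and $l$ in block $b$},$$

and set all other entries to zero. Then $\|W\circ W\|=1$, $W_{jl}^2\le1/w$ and $\log|\mathcal W_n|=o(k_n)$.

The test statistic is $Z=\max_{W\in\mathcal W_n}Z_{k_n}(W)$. It requires $n^{o(1)}$ matrix products and only the scores with index at most $Jn^{1/3}$. Recompute $Z$ after each of $q$ independent uniform reshufflings of the $Y$-records within groups, where $1\le q\le\log n$. The *cycle test* rejects if the original value exceeds all $q$ reshuffled values.

## 4. Asymptotic Properties

Assumptions (A1) and (A2) in the Appendix specify bounded counts, mutually independent times with positive continuous densities, Gaussian errors and the local Gaussian model $\mathcal P_n$. The size of a test is its largest rejection probability over the laws in $\mathcal P_n$ with $C=0$. Let $\mathcal A_n(\lambda)$ be the set of laws in $\mathcal P_n$ with $C\in\Theta(\alpha,R)$ and $\sigma_1\ge\lambda r_n$.

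**Theorem 1.** *(i) If the $X$-record and the $Y$-record are independent, with any distributions, the cycle test rejects with probability at most $1/(q+1)$.*

*(ii) Under (A1) and (A2), for every $\delta>0$,*

$$\inf_{P\in\mathcal A_n((1+\delta)\kappa_\alpha)}P(\text{the cycle test rejects})\to1,$$

*uniformly for $(\alpha,R)$ in compact subsets of $(1,\infty)\times(0,\infty)$.*

The converse applies even to tests that know $\alpha$, $R$, the design and the reference functions.

**Theorem 2.** *Under (A1) and (A2), let $\alpha>1$, $R>0$ and $0<\lambda<\kappa_\alpha$. There is a constant $c$ such that, for all large $n$ and all $\gamma\in(0,1)$, every test of size at most $\gamma$ satisfies*

$$\inf_{P\in\mathcal A_n(\lambda)}P(\text{reject})\le c\sqrt\gamma .$$

With $q=\lfloor\log n\rfloor$ the cycle test has vanishing size. Among tests of vanishing size, the best limiting worst-case power therefore jumps from zero to one at

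$$\sigma_1=\kappa_\alpha\,R^{1/(2\alpha+1)}(v/n)^{\alpha/(2\alpha+1)}.$$

In particular, the number of subjects that a design needs to detect a small functional covariance is asymptotically proportional to its index $v$.

At a fixed level some power remains below the threshold. For rank one it can be found exactly. Let $\Phi$ be the standard normal distribution function and $z_\gamma=\Phi^{-1}(1-\gamma)$.

**Theorem 3.** *Under (A1) and (A2), fix $\alpha>1$, $R,\lambda>0$ and $\gamma\in(0,1)$, and put $\theta=(\lambda/\kappa'_\alpha)^{2+1/\alpha}$. Let $\beta_n$ be the supremum, over tests of size at most $\gamma$, of the worst-case power against the laws in $\mathcal A_n(\lambda)$ whose cross-covariance has rank one. Then*

$$\beta_n\to\begin{cases}\Phi\Big(\big\{-\tfrac12\log(1-\theta^2)\big\}^{1/2}-z_\gamma\Big),&\theta<1,\\[2pt] 1,&\theta\ge1.\end{cases}\tag{10}$$

The limit is approached by linear combinations of $Z_1,Z_2,\dots$ with weights that depend on $\alpha$, $R$ and $\lambda$. The same calculation for the quadratic term $Z_1$ alone gives $\Phi(\theta/\sqrt2-z_\gamma)$. At $\theta=1$ and $\gamma=0.05$ this is about $0.17$, while the optimal power is one.

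The next result shows, in the same model, that free adaptation fails if $\sigma_1$ is replaced by the Hilbert–Schmidt norm.

**Theorem 4.** *Under (A1) and (A2), fix $1<\alpha_-<\alpha_+$, $R>0$ and $\gamma\in(0,1)$. There is $c_1>0$ with the following property. Consider the laws in $\mathcal P_n$ such that, for some $\alpha\in[\alpha_-,\alpha_+]$,*

$$C\in\Theta(\alpha,R),\qquad\|C\|_F\ge c_1\{(\log\log n)^{1/2}/n\}^{\alpha/(2\alpha+1)}.$$

*Against these laws, every test of size at most $\gamma$ has worst-case power at most $\gamma+o(1)$.*

## 5. Detecting Maximal Correlation

The threshold also governs the classical independence problem. Let $(S,T)$ be real random variables with unknown continuous marginals and copula density $1+C$. Then $\sigma_1=\|C\|$ is their maximal correlation (Rényi, 1959), the first canonical correlation between functions of $S$ and functions of $T$. Replace (8) by $x_j=e_j(\hat S)$, where $\hat S$ is the value at $S$ of the empirical distribution function of the preliminary sample. Define $y_l$ likewise.

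**Theorem 5.** *For $n$ independent copies of $(S,T)$, let $\mathcal P_n$ consist of all laws with continuous marginals and a copula density. Theorems 1–4 hold with $v=1$ and without (A1) and (A2), under the same restrictions on $\alpha$, $R$ and $C$.*

## 6. Concluding Remarks

The constant for longitudinal data relies on Gaussianity and on independent sampling of the two processes. Designs with common visit times are not covered, and reshuffling whole records is not valid for them.

The lower bounds perturb the auto-covariances by a vanishing amount. If the auto-covariances are known to be smooth, they constrain the singular functions, and the threshold may be lower. Theorem 1 remains valid in that case.

We have not found a closed form for $\kappa_\alpha$, nor the fixed-level power curve for unrestricted rank. The choices of $k_n$, $g$ and $J$ were made for the asymptotic analysis, and we make no claim about finite-sample power.

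## Appendix

The assumptions are as follows.

(A1) The counts $L,L'$ are positive and bounded, with $P(L>1)>0$ and $P(L'>1)>0$. The times have positive continuous densities $f_X,f_Y$ on $[0,1]$. The errors are centred Gaussian with variances $\tau_X^2,\tau_Y^2>0$. All counts, times and errors and the pair $(X,Y)$ are mutually independent. The laws of the counts, times and errors do not depend on $n$.

(A2) Continuous mean functions and continuous covariance functions $C^0_{XX},C^0_{YY}$ are fixed as references. The class $\mathcal P_n$ consists of the jointly Gaussian laws of $(X,Y)$ with continuous mean and covariance functions whose means and auto-covariances are within $1/\log n$ of the references in supremum norm.

We argue along an arbitrary sequence of laws in $\mathcal P_n$, which yields uniformity. The letter $c$ denotes constants that do not depend on $n$ or $k$. By continuity and Chebyshev's inequality, the preliminary estimates converge uniformly, in probability, to the reference values. We condition on the preliminary sample and treat them as deterministic convergent sequences.

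Write $A_X=\mathcal I_X^{-1}$ and $v_X^2=\int\iota_X^{-2}$, so that $v=v_Xv_Y$. Every integer power $\mathcal I_X^d$ is multiplication by $\iota_X^d$ plus a compact operator. Multiplication by a cosine polynomial has a banded matrix, and compact operators are norm limits of finite matrices. Together with the Riemann–Lebesgue lemma, this gives

$$\mathcal I_X^d\ \text{is a norm limit of banded matrices},\qquad\langle e_j,\mathcal I_X^de_j\rangle\to\int\iota_X^d.\tag{11}$$

In particular $\|A_Xe_j\|\to v_X$. Since the integral part of $\mathcal I_X$ has a bounded kernel, $\sup_j\|A_Xe_j\|_\infty<\infty$. The same facts hold for $Y$.

**Proof of the Proposition.** Let $F$ be feasible in (3). Splitting the domain at the unit square gives $\iint F^2\le3$, so $F$ has leading singular functions $\phi,\psi$. With $\sigma=\|F\|$, the Cauchy–Schwarz inequality gives $\int\omega^{2\alpha}\phi^2\le\sigma^{-2}$, and likewise for $\psi$. For $b(\omega)=\{1+(\omega/s)^{2\alpha}\}^{-1}$,

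$$\sigma\le\|b^{-1/2}\phi\|\,\|b^{-1/2}\psi\|\,\langle b,F^2b\rangle^{1/2}\le(1+s^{-2\alpha}\sigma^{-2})(sI_\alpha)^{1/2}.$$

Taking $s^{2\alpha}=(4\alpha-1)/\sigma^2$ proves the upper bound.

For $\lambda>0$ put $\omega_0^{2\alpha}=(4\alpha+1)/\lambda^2$. Let $p(\omega)=\{1-(\omega/\omega_0)^{2\alpha}\}_+$, the profile used by Ermakov (1990), and $\bar p=p/\int p$. Direct integration shows that $F_\lambda(\omega,\nu)=\lambda\{\bar p(\omega)\bar p(\nu)\}^{1/2}$ satisfies

$$\|F_\lambda\|=\lambda,\qquad\varrho(F_\lambda)=1,\qquad\|F_\lambda^2\|=\frac{\lambda^2(4\alpha+2)}{(4\alpha+1)\omega_0}=(\lambda/\kappa'_\alpha)^{2+1/\alpha}.\tag{12}$$

Thus $F_\lambda$ gives equality in (4) with $\kappa'_\alpha$ in place of $\kappa_\alpha$.

Now let $f=\bar p-\int\bar p^2$ and $F=F_\lambda\{1-\delta f(\omega)f(\nu)\}$. Since $\int f\bar p=0$, we have $\|F\|\ge\lambda$ and $\varrho(F)=1+O(\delta^2)$. The nonzero singular value of $F_\lambda^2$ is simple. Hence the derivative of $\|F^2\|$ at $\delta=0$ is $-2\lambda^2(\int f\bar p^2)^2/\int\bar p^2$, which is negative. Applying (4) for small $\delta>0$ gives $\kappa_\alpha>\kappa'_\alpha$. ∎

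Let $x^0,y^0$ be independent, each distributed as the scores (8) under the reference law with exact values in place of the estimates. They are centred, with covariances $A_X,A_Y$. For a matrix $Q$ with at most $Jn^{1/3}$ rows and columns, put

$$|Q|_0^2=E(x^{0\rm T}Qy^0)^2=\operatorname{tr}(Q^{\rm T}A_XQA_Y).$$

This norm is equivalent to $\|Q\|_F$. Let $\Delta_i=\hat M_i-M$, and let $\hat M_i^*$ denote a reshuffled version of $\hat M_i$.

**Lemma 1.** *The following hold uniformly in $Q$.*

*(a) $M$ is the matrix of $\mathcal E_X^*C\mathcal E_Y$, where $\|\mathcal E_X-I\|+\|\mathcal E_Y-I\|\to0$.*

*(b) $E\langle Q,\Delta_i\rangle^2\le\chi_n|Q|_0^2/m$ with $\chi_n$ bounded. If $\|C\|_\infty\to0$, then $\chi_n\to1$, and $\Delta_i$ can be coupled with an average $\Delta_i^0$ of $m$ independent copies of $x^0y^{0\rm T}$ so that $E\langle Q,\Delta_i-\Delta_i^0\rangle^2=o(\|Q\|_F^2/m)$.*

*(c) The $\hat M_i^*$ are independent and centred, with $E\langle Q,\hat M_i^*\rangle^2\le\{1+o(1)\}|Q|_0^2/m$.*

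*Proof.* Define $\tilde{\mathcal I}_X$ by (6) with $\hat\Sigma_{\mathbf S}$ and the true design. The two designs are independent, so the conditional means of $x$ and $y$ given the designs are uncorrelated. Averaging the conditional covariance gives (a) with $\mathcal E_X=\tilde{\mathcal I}_X\hat{\mathcal I}_X^{-1}$.

Put $\tilde U=\hat\Sigma_{\mathbf S}^{-1}\{\mathbf U-\hat\mu_X(\mathbf S)\}$ and define $\tilde V$ likewise. Then

$$x^{\rm T}Qy=\sum_{l,l'}\hat Q(S_l,T_{l'})\tilde U_l\tilde V_{l'},$$

where the kernel $\hat Q=\hat{\mathcal I}_X^{-1}Q\hat{\mathcal I}_Y^{-1}$ is within $o(\|Q\|_F)$ of $A_XQA_Y$ in $L_2$. Each $(S_l,T_{l'})$ has a bounded density, and $\tilde U,\tilde V$ have bounded conditional fourth moments. Their conditional means tend to zero uniformly, so $\|Ex\|+\|Ey\|\to0$. Passing to the centred scores $\bar x,\bar y$ therefore changes $x^{\rm T}Qy$ by $o(\|Q\|_F)$ in $L_2$, and

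$$E(\bar x^{\rm T}Q\bar y)^2\le c\|Q\|_F^2.\tag{13}$$

Suppose that $\|C\|_\infty\to0$. Given the designs, $(\tilde U,\tilde V)$ is then Gaussian, with mean and covariance uniformly close to those of $N(0,\Sigma_{\mathbf S}^{-1}\oplus\Sigma_{\mathbf T}^{-1})$. Generate both vectors from one standard normal vector by matrix square roots, keeping the same designs. This gives a coupling with

$$E(\bar x^{\rm T}Q\bar y-x^{0\rm T}Qy^0)^2=o(\|Q\|_F^2).\tag{14}$$

For subjects $r,r'$ in group $i$, put $d_{rr'}=\bar x_r^{\rm T}Q\bar y_{r'}$. Applying (14) to the product of the marginal laws gives $Ed_{rr'}^2\le\{1+o(1)\}|Q|_0^2$ for $r\ne r'$. We have

$$\langle Q,\hat M_i\rangle=\frac1m\sum_rd_{rr}-\frac1{m(m-1)}\sum_{r\ne r'}d_{rr'}.$$

The last term is a degenerate $U$-statistic with variance $O(\|Q\|_F^2/m^2)$, so (b) follows from (13) and (14).

Finally, $(m-1)\langle Q,\hat M_i^*\rangle$ equals $\sum_rd_{r\pi(r)}$ minus its mean over the permutation $\pi$. Its variance over $\pi$ is $(m-1)^{-1}$ times the sum of squares of the doubly centred array (Hoeffding, 1951), hence at most $(m-1)^{-1}\sum d_{rr'}^2$. Taking expectations proves (c). ∎

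We use a comparison principle. The second moment of a function that is affine in each of several independent centred matrices cannot decrease when their covariances are increased. To see this, replace the matrices one at a time.

In particular, let $D_1,\dots,D_r$ be independent and centred with $E\langle Q,D_i\rangle^2\le s_i\|Q\|_F^2$, and let $H_1,\dots,H_r$ be fixed matrices. Comparison with matrices of independent entries gives

$$E\{\operatorname{tr}(D_1H_1\cdots D_rH_r)\}^2\le\prod_is_i\|H_i\|_F^2.\tag{15}$$

Let $Z_k^\Delta(W)$ be (9) with $\Delta_i$ in place of $\hat M_i$.

**Lemma 2.** *For $k=k_n$, uniformly over $W\in\mathcal W_n$, we have $EZ_k^\Delta(W)^2\le[\chi_n\{v+o(1)\}]^{2k}$. The reshuffled $Z_k(W)$ has second moment at most $\{v+o(1)\}^{2k}$.*

*Proof.* By comparison, replace $\Delta_i$ by $(\chi_n/m)^{1/2}G_i$, where the $G_i$ are independent centred Gaussian matrices with covariance $A_X\otimes A_Y$. Terms of (9) with different index sets are orthogonal, and $g^{2k}/(g)_{2k}\to1$. It therefore suffices to bound

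$$\sum_\pi E\{\operatorname{cyc}_W(G_1,\dots,G_{2k})\operatorname{cyc}_W(G_{\pi(1)},\dots,G_{\pi(2k)})\}$$

by $\{v+o(1)\}^{2k}$, where $\pi$ ranges over all permutations.

A cycle determines two perfect matchings of its factors, by shared row index and by shared column index. Exactly $2k$ permutations preserve both, and they leave $\operatorname{cyc}_W$ unchanged. Let $\Pi(\mathbf j,\mathbf l)$ be the product of the weights along a cycle with row indices $\mathbf j$ and column indices $\mathbf l$. Each of these permutations contributes

$$\sum\Pi(\mathbf j,\mathbf l)\Pi(\mathbf j',\mathbf l')\prod_{i=1}^k(A_X)_{j_ij_i'}^2(A_Y)_{l_il_i'}^2\le\sum\Pi(\mathbf j,\mathbf l)^2\prod_{i=1}^k\|A_Xe_{j_i}\|^2\|A_Ye_{l_i}\|^2,$$

where we used $2ab\le a^2+b^2$. The weights are constant on blocks, and by (11) the block averages of $\|A_Xe_j\|^2$ tend uniformly to $v_X^2$. Also, $\sum\Pi^2$ is the sum of the $2k$th powers of the singular values of $W\circ W$, which is at most $J$. The contribution is thus at most $J\{v+o(1)\}^{2k}$.

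For any other $\pi$, fix the blocks of all $4k$ indices, which can be done in $J^{4k}$ ways. The weights contribute at most $w^{-2k}$. The remaining sum factorizes over the loops formed by the two row matchings and by the two column matchings, and there are at most $2k-1$ loops. Each loop gives the trace of a product of block projections and copies of $A_X$ or $A_Y$, which is at most $w$ times the product of the norms. These permutations together contribute at most $(2k)!\,(cJ^4)^k/w$. This is $o(v^{2k})$, because $k\log k=o(\log w)$.

Since $(2kJ)^{1/k}\to1$, the first claim follows. The second follows in the same way from Lemma 1(c). ∎

Call a sequence of weights *regular* if $W$ vanishes outside the first $cK$ rows and columns and $\|W\circ Q\|\le cK^{-1/2}\|Q\|$ for all $Q$. Its entries are then $O(K^{-1/2})$. Put $\lambda_n=\sigma_1/r_n$. For regular weights, (7) and Lemma 1(a) give

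$$\|H\|=n^{1/2}\|W\circ C\|+o(\lambda_n)\le c\lambda_n.\tag{16}$$

**Lemma 3.** *Let $W$ be regular, $C\in\Theta(\alpha,R)$, and $\lambda_n$ bounded away from zero. For $k\le k_n$, the remainder $Z_k-\operatorname{tr}\{(HH^{\rm T})^k\}-Z_k^\Delta$ has $L_2$ norm at most $(ck)^kK^{-1/(4\alpha+2)}\lambda_n^{2k}$.*

*Proof.* Each row of $C$ has norm at most $\sigma_1$, so $\|C\|_F^2\le j\sigma_1^2+R^2j^{-2\alpha}$ for every $j$. Take $j=\lceil K^\beta\rceil$ with $\beta=2\alpha/(2\alpha+1)$. This gives $\|H\|_F^2\le cK^\beta\lambda_n^2$.

Substitute $\hat M_i=M+\Delta_i$ in (9). The remainder consists of fewer than $4^k$ sums of the form

$$\frac{N^{r/2}}{(g)_r}\sum_{i_1,\dots,i_r\ \text{distinct}}\operatorname{tr}(D_{i_1}H_1\cdots D_{i_r}H_r),\qquad1\le r<2k.$$

Here each $D_i$ is $W\circ\Delta_i$ or its transpose, so (15) applies with $s_i=c/(mK)$. Each $H_a$ is a product of $\ell_a\ge0$ factors $H$ or $H^{\rm T}$, with $\sum\ell_a=2k-r$. Thus $\|H_a\|_F^2\le cK(c\lambda_n^2)^{\ell_a}$. When $\ell_a\ge1$, which holds for at least one $a$, the factor $K$ can be replaced by $K^\beta$.

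Each summand is correlated with at most $r!$ summands. The displayed sum therefore has second moment at most $r!\,c^kK^{\beta-1}\lambda_n^{4k}$. Adding the $L_2$ norms completes the proof. ∎

The next lemma reduces an operator of arbitrary rank to the extremal problem (3).

**Lemma 4.** *Let $\eta>0$. For large $n$, every $C\in\Theta(\alpha,R)$ with $\sigma_1\ge\kappa_\alpha r_n$ admits $W\in\mathcal W_n$, regular with constants independent of $C$, such that*

$$\|W\circ C\|\ge(1-\eta)K^{-1/2}\sigma_1/\kappa_\alpha.$$

*Proof.* By scaling $C$ down we may assume that $\sigma_1=\kappa_\alpha r_n$. Fix a small $h\in(0,1)$. Choose a power of two $w\in(hK/2,hK]$, and put $\bar h=w/K$ and $J_0=\lceil2/h^2\rceil$. Truncating $C$ to the first $J_0$ blocks of rows and columns changes its norm by at most $2h^\alpha r_n$.

Let $\phi_a$ and $\psi_b$ be the normalized restrictions to blocks $a$ and $b$ of the leading singular vectors of the truncated matrix. If a restriction vanishes, take any unit vector in that block. The $J_0\times J_0$ matrix $B_{ab}=\langle\phi_a,C\psi_b\rangle/r_n$ satisfies $\|B\|\ge\kappa_\alpha-2h^\alpha$.

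Let $F$ equal $B_{ab}/\bar h$ on the $(a,b)$th square of side $\bar h$, and zero elsewhere. Then

$$\|F\|=\|B\|,\qquad\Lambda:=\|F^2\|=\|B\circ B\|/\bar h.$$

The number $r_n^2B_{ab}^2$ is at most the sum of squares of $C$ over block $(a,b)$. Hence (2) gives $\iint(\omega-h)_+^{2\alpha}F^2\le1$, and likewise for $\nu$.

Suppose that $\Lambda\le1$. Splitting the domain at $[0,2]^2$ gives $\iint F^2\le4$. Minkowski's inequality in $L_{2\alpha}(F^2)$ then gives $\varrho(F)\le(1+2h)^\alpha$, and (4) yields

$$\kappa_\alpha-2h^\alpha\le\kappa_\alpha\{\Lambda(1+2h)\}^{\alpha/(2\alpha+1)}.$$

Thus in every case $\Lambda^{1/2}\ge1-\eta/2$ if $h$ is small.

Construct $W$ from a $J_0\times J_0$ matrix $\Omega$ as in Section 3.3. Compression to the orthonormal vectors $\phi_a,\psi_b$ gives

$$\|W\circ C\|\ge r_n\frac{\|\Omega\circ B\|}{(w\|\Omega\circ\Omega\|)^{1/2}}.$$

For $\Omega$ proportional to $B$, the right side is $r_n(\Lambda/K)^{1/2}$. Rounding $JB/\max|B_{ab}|$ to an integer matrix changes it by a factor $1+O(J_0/J)$, which tends to one. Padded with zeros, this matrix defines a member of $\mathcal W_n$. It is regular because $\|W\circ Q\|\le J_0^2w^{-1/2}\|Q\|$. ∎

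**Proof of Theorem 1.** Under independence, the original statistic and its $q$ reshuffled versions are exchangeable given the preliminary sample. This proves (i).

For (ii), let $(\alpha,R)$ vary with $n$ in a compact set. By the Proposition, $\kappa_\alpha$ stays bounded away from zero and infinity, so the constants in Lemmas 2–4 are uniform. Put $k=k_n$. By Lemma 4 and (16), there is a regular $W\in\mathcal W_n$ such that, for large $n$,

$$\|H\|^2\ge\frac{v\lambda_n^2}{(1+\delta)\kappa_\alpha^2}\ge(1+\delta)v.$$

Since $k\log k=o(\log K)$, the remainder in Lemma 3 is $o_p(\|H\|^{2k})$.

Passing to subsequences, we may assume that $\lambda_n$ is bounded or tends to infinity. In the first case all coefficients of $C$ tend to zero. As $\sum_{\max(j,l)>d}|C_{jl}|\le cd^{1-\alpha}$, it follows that $\|C\|_\infty\to0$ and $\chi_n\to1$. In the second case $\chi_n$ is bounded and $\|H\|\to\infty$. In both cases Lemma 2 gives $Z_k^\Delta=o_p(\|H\|^{2k})$. Hence $Z>\frac12\{(1+\delta)v\}^k$ with probability tending to one.

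By Lemma 2 and Chebyshev's inequality, the probability that some reshuffled statistic exceeds this value is at most

$$4q\,|\mathcal W_n|\,\Big\{\frac{1+o(1)}{1+\delta}\Big\}^{2k}.$$

This tends to zero because $\log(q|\mathcal W_n|)=o(k)$. ∎

For the lower bounds we need admissible Gaussian laws. Suppose that $C$ vanishes outside the first $d$ rows and columns and that $\|C\|\le\epsilon$. Then $C$ is a valid cross-covariance for the auto-covariances

$$C^0_{XX}+\epsilon\sum_{j\le d}e_j\otimes e_j,\qquad C^0_{YY}+\epsilon\sum_{j\le d}e_j\otimes e_j.\tag{17}$$

Both $C$ and the added kernel are bounded by $2\epsilon d$. We always use the reference means.

**Lemma 5.** *Let $P_0\in\mathcal P_n$ have zero cross-covariance, and let $\mathcal I_X',\mathcal I_Y'$ be the operators (6) for its marginals. Let $C,C'$ be valid cross-covariances for these marginals, with $\|C\|_\infty+\|C'\|_\infty\to0$ and $n\iint(C^4+C'^4)\to0$. Their likelihood ratios for $n$ subjects satisfy*

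$$E_0(\mathcal L_C\mathcal L_{C'})\le\{1+o(1)\}\exp\big(n\langle C,\mathcal I'_XC'\mathcal I'_Y\rangle\big).$$

*Proof.* Condition on one subject's times, and let $\Sigma_{\mathbf S},\Sigma_{\mathbf T}$ refer here to $P_0$. Put $\Gamma=\Sigma_{\mathbf S}^{-1/2}C(\mathbf S,\mathbf T)\Sigma_{\mathbf T}^{-1/2}$, and define $\Gamma'$ likewise. A Gaussian integral shows that the product of the two one-subject likelihood ratios has conditional expectation

$$\det(I-\Gamma\Gamma'^{\rm T})^{-1}\le1+\operatorname{tr}(\Gamma\Gamma'^{\rm T})+c\|\Gamma\|_F^2\|\Gamma'\|_F^2.$$

Since the designs are independent, $E\operatorname{tr}(\Gamma\Gamma'^{\rm T})=\langle C,\mathcal I'_XC'\mathcal I'_Y\rangle$. The last term has expectation at most $c\iint(C^4+C'^4)$. Taking the $n$th power proves the claim. ∎

**Proof of Theorem 2.** *Discretization.* Choose $F$ with $\|F\|>\lambda$, $\|F^2\|<1$ and $\varrho(F)<1$. Restrict it to a large square and average it over squares of small side $h$. By Jensen's inequality and the monotonicity of the norm on nonnegative kernels, neither step increases $\|F^2\|$. Write the resulting values as $B_{ab}/h$ for $a,b\le J_0$, and put $\Xi=B\circ B/h$. By convergence in $L_2$ we can arrange that

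$$\|B\|>\lambda,\qquad\|\Xi\|<1,\qquad\sum(ah)^{2\alpha}B_{ab}^2\le1,\qquad\sum(bh)^{2\alpha}B_{ab}^2\le1.\tag{18}$$

*The prior.* Let $w=\lfloor hK\rfloor$, and let $P_a$ project onto the $e_j$ with $(a-1)w+w^{1/2}<j\le aw$. By (11),

$$\|P_a\mathcal I_XP_{a'}\|\to0\quad(a\ne a'),\qquad\|(I-P_a)\mathcal I_XP_a\|_F^2=o(w).$$

The second relation and (11) give $\operatorname{tr}\{(P_a\mathcal I_XP_a)^d\}=w\int\iota_X^d+o(w)$ for each $d\ge1$. Let $(\ell_j,\tilde e_j)$ be the eigenpairs of this compression on the range of $P_a$. The $\ell_j$ lie in a fixed compact subset of $(0,\infty)$, so polynomial approximation gives $\sum\ell_j^{-2}\sim wv_X^2$.

With independent random signs $\xi_j$, define the unit vector

$$\phi_a=\sum_j\xi_js_j\tilde e_j,\qquad s_j=\ell_j^{-1}\Big(\sum_i\ell_i^{-2}\Big)^{-1/2}.$$

Then $\max s_j^2\le c/w$ and $\sum s_j^4\ell_j^2\sim1/(wv_X^2)$. Do this independently for every block, and construct $\psi_b$ likewise from $\mathcal I_Y$. Set

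$$C=r_n\sum_{a,b}B_{ab}\,\phi_a\otimes\psi_b.$$

By (18), $C\in\Theta(\alpha,R)$ and $\sigma_1=r_n\|B\|>\lambda r_n$. Use the auto-covariances (17) with $\epsilon=r_n\|B\|$ and $d=J_0w$, both for these alternatives and for the null law $P_0$. Since $\epsilon d=O(K^{1-\alpha})$, all these laws lie in $\mathcal P_n$ for large $n$, and $\|C\|_\infty\to0$. Also $\|\mathcal I'_X-\mathcal I_X\|\to0$, and likewise for $Y$.

Because $\sum_j\tilde e_j(s)^2\le2w$, Khintchine's inequality gives $E\iint C^4\le cr_n^4$. Condition the prior on $\iint C^4\le r_n^4\log n$, an event of probability $1-o(1)$. As $nr_n^4\log n\to0$, Lemma 5 applies.

*The second moment.* For two independent draws from the unconditioned prior, put

$$O^X_{aa'}=w^{1/2}v_X\langle\phi_a,\mathcal I_X'\phi'_{a'}\rangle,$$

and define $O^Y$ likewise. By Lemma 5 and (7), the mixture likelihood ratio $\mathcal L$ satisfies

$$E_0\mathcal L^2\le\{1+o(1)\}\,E\exp\{(K/w)\langle O^X,BO^YB^{\rm T}\rangle\}.$$

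Given the second draw, $\langle Q,O^X\rangle$ is a linear combination of the signs of the first draw. The vector $P_a\mathcal I'_X\phi'_{a'}$ equals $1_{\{a=a'\}}\sum\xi_j's_j\ell_j\tilde e_j$ up to an error of norm $o(1)$, uniformly in the signs. The squared coefficients of this linear combination therefore sum to at most $\sum_aQ_{aa}^2+o(1)\|Q\|_F^2$. Hence

$$E\exp\langle Q,O^X\rangle\le\exp\Big\{\tfrac12\sum_aQ_{aa}^2+o(1)\|Q\|_F^2\Big\}\quad\text{for all }Q.$$

The right side is the moment generating function of a Gaussian matrix with independent entries, of variance $1+o(1)$ on the diagonal and $o(1)$ elsewhere. We may replace $O^X$, and then $O^Y$, by such matrices.

For independent standard normal vectors, $E\exp(\zeta^{\rm T}D\zeta')=\det(I-DD^{\rm T})^{-1/2}$ when $\|D\|<1$. The dimension here is fixed and $K/w\to1/h$, so

$$\limsup E_0\mathcal L^2\le\det(I-\Xi\Xi^{\rm T})^{-1/2}<\infty.\tag{19}$$

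By the Cauchy–Schwarz inequality, a test of size at most $\gamma$ has average power at most $(\gamma E_0\mathcal L^2)^{1/2}$ under the prior. ∎

**Lemma 6.** *Let $W_{jl}=(p_jp_l)^{1/2}/\|p\|$, where $1\ge p_1\ge p_2\ge\dots\ge0$, $p_j=0$ for $j>cK$, and $\|p\|^2\ge K/c$. Then $W$ is regular and $Z_k^\Delta=O_p(1)$ for fixed $k$. If $\|C\|_\infty\to0$, then for fixed $k_0$ the variables $Z_k^\Delta/v^k$, $k\le k_0$, converge jointly to independent $N(0,2k)$ variables.*

*Proof.* With $D=\operatorname{diag}(p_j)$ we have $W\circ Q=D^{1/2}QD^{1/2}/\|p\|$, which gives regularity. Tightness follows from (15).

By Lemma 1(b), telescoping and (15), replacing $\Delta_i$ by $\Delta_i^0$ changes $Z_k^\Delta$ by $o_p(1)$. The result is a sum over $2k$-tuples of subjects from distinct groups. The remaining tuples of distinct subjects form a fraction $O(1/g)$ of all tuples, and by orthogonality and (15) they contribute variance $O(1/g)$. It therefore suffices to study

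$$N^{-k}\sum_{r_1,\dots,r_{2k}\ \text{distinct}}\Psi^Y_{r_1r_2}\Psi^X_{r_2r_3}\cdots\Psi^Y_{r_{2k-1}r_{2k}}\Psi^X_{r_{2k}r_1},\qquad\Psi^X_{rr'}=\frac{x_r^{0\rm T}Dx_{r'}^0}{v_X\|p\|},$$

with $\Psi^Y$ defined likewise.

We need two estimates. First, the expected product of $\Psi^X$ around a loop of length $\ell$ is $\operatorname{tr}\{(DA_X)^\ell\}/(v_X\|p\|)^\ell$. This is $O(K^{1-\ell/2})$, so it tends to zero for $\ell\ge3$. For $\ell=2$ it tends to one, because

$$\operatorname{tr}\{(DA_X)^2\}=\sum_jp_j^2\|A_Xe_j\|^2-\tfrac12\|DA_X-A_XD\|_F^2,$$

and the last term is $o(K)$ by (11) and the monotonicity of $p$.

Second, the kernel $A_XDA_X/\|p\|$ has bounded $L_2$ norm and supremum $O(K^{1/2})$. Since the measurements have bounded conditional moments of each order, the $L_d$ norm of $\Psi^X_{12}$ is $O(K^{1/2-1/d})$ for $d\ge2$.

Expand a joint moment according to the pattern in which its cycles share subjects. Suppose that subject $r$ of a pattern lies on $d_r$ cycles. The expectation vanishes if some $d_r=1$. Otherwise put $e=\sum(d_r-2)$. The number of labellings times the normalization is asymptotic to $N^{-e/2}$, and the expectation factorizes into an $X$-part and a $Y$-part.

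Finner's (1992) inequality states that $E\prod|f_i|\le\prod\|f_i\|_{L_{q_i}}$ for functions of independent variables, provided that for each variable the numbers $1/q_i$ of the functions involving it sum to at most one. Give edge $rr'$ the exponent $\max(d_r,d_{r'})$. Since

$$1-\frac2{\max(d_r,d_{r'})}\le\Big(1-\frac2{d_r}\Big)+\Big(1-\frac2{d_{r'}}\Big),$$

each of the two parts is $O(K^{e/2})$. The pattern contributes $O\{(K^2/N)^{e/2}\}$, which tends to zero if $e>0$.

If $e=0$, the $X$-edges form disjoint loops, as do the $Y$-edges. By the first estimate, the contribution tends to one if all loops have length two, and to zero otherwise. All loops have length two precisely when the cycles coincide in pairs, and two cycles of length $2k$ can coincide in $2k$ ways. These are the moments of the stated normal limit. ∎

**Proof of Theorem 3.** *Attainment.* Use the weights of Lemma 6 with $p_j=p(j/K)$, where $p$ is the profile underlying (12). Let $C=\sigma_1\phi\otimes\psi\in\Theta(\alpha,R)$ with $\lambda_n\ge\lambda$. Then

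$$\sum_jp_j\phi_j^2\ge1-\frac{R^2}{\sigma_1^2(\omega_0K)^{2\alpha}}\ge\frac{4\alpha}{4\alpha+1},\qquad\|p\|^2\sim\frac{8\alpha^2\omega_0K}{(2\alpha+1)(4\alpha+1)},$$

and the first bound also holds for $\psi$. By (12) and (16),

$$\|H\|^2/v\ge\{\theta+o(1)\}\lambda_n^2/\lambda^2.$$

Fix $k_0$, put $V=\sum_{k\le k_0}\theta^{2k}/(2k)$, and for some $z>z_\gamma$ reject when

$$\sum_{k\le k_0}\frac{\theta^kZ_k}{2kv^k}>zV^{1/2}.$$

By Lemma 6 the size is below $\gamma$ for large $n$. By Lemmas 3 and 6, the limiting power is at least $\Phi(V^{1/2}-z)$ if $\lambda_n$ is bounded, and it is one if $\lambda_n\to\infty$. Let $z\downarrow z_\gamma$ and $k_0\to\infty$. Then $V$ tends to $-\frac12\log(1-\theta^2)$ if $\theta<1$ and to infinity otherwise. Hence $\liminf\beta_n$ is at least the value in (10).

*Optimality.* Let $\theta<1$. Apply the construction of Theorem 2 to $(1-\eta)F_{\lambda'}$, where $\eta>0$ is small and $\lambda'$ is slightly larger than $\lambda/(1-\eta)$. This gives $B=\|B\|uu^{\rm T}$ with $u$ a nonnegative nonincreasing unit vector. The prior is thus supported on rank one, and $\theta'=\|\Xi\|=\|B\|^2\sum u_a^4/h$ can be made arbitrarily close to $\theta$.

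Now take $p_j=u_a^2$ on block $a$, and use the reference values in (8). On the support of the prior, $H$ has rank one and $\|H\|^2/v\to\theta'$ uniformly. By Lemmas 3 and 6, the variables $Z_k/v^k$, $k\le k_0$, have independent $N(0,2k)$ limits $\zeta_k$ under $P_0$, and independent $N(\theta'^k,2k)$ limits under the mixture.

Along any subsequence, pass to a further one on which $(\mathcal L,(Z_k/v^k))$ converges in law under $P_0$ to $(\mathcal L_\infty,\zeta)$. By (19), $\mathcal L$ is uniformly integrable. Hence $E(\mathcal L_\infty\mid\zeta)$ is the likelihood ratio $\mathcal L_*$ of the two normal limits. With $V'=\sum_{k\le k_0}\theta'^{2k}/(2k)$, Fatou's lemma and (19) give

$$E(\mathcal L_\infty-\mathcal L_*)^2\le(1-\theta'^2)^{-1/2}-e^{V'}.$$

For every $s>0$, a test of size at most $\gamma$ has average power at most $s\gamma+E_0(\mathcal L-s)_+$. Choose $s$ as the level-$\gamma$ Neyman–Pearson critical value of $\mathcal L_*$. This gives

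$$\limsup\beta_n\le\Phi(V'^{1/2}-z_\gamma)+\{(1-\theta'^2)^{-1/2}-e^{V'}\}^{1/2}.$$

The last term vanishes as $k_0\to\infty$. Letting $\theta'\to\theta$ completes the proof. ∎

**Proof of Theorem 4.** We follow the mixture argument of Spokoiny (1996). Put $u=\log\log n$, and choose $Q_n=\lfloor(\log n)^{1/2}\rfloor$ equally spaced values $\alpha_i\in[\alpha_-,\alpha_+]$. Let

$$K_i=\lfloor(n/u^{1/2})^{1/(2\alpha_i+1)}\rfloor,\qquad\epsilon_i=c_1(u^{1/2}/n)^{\alpha_i/(2\alpha_i+1)}.$$

Under prior $i$, the entries $C_{jl}$ with $2\le j,l\le K_i+1$ are independent and equal $\pm\epsilon_i/K_i$ with equal probability. All other entries are zero. Then $\|C\|_F=\epsilon_i$, and $C\in\Theta(\alpha_i,R)$ if $c_1$ is small.

To obtain common marginals, add together the perturbations in (17) for all $i$. Their sum is bounded by a negative power of $n$. As before, condition prior $i$ on $\iint C^4\le\epsilon_i^4\log n$, which changes second moments by a factor $1+o(1)$.

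Draw $C$ and $C'$ from the unconditioned priors $i$ and $i'$, with $K_i\ge K_{i'}$. Given $C'$, the exponent in Lemma 5 is a linear combination of random signs, with variance at most

$$cn^2\epsilon_i^2\epsilon_{i'}^2/K_i^2\le cc_1^4uK_{i'}/K_i.$$

For $i\ne i'$ this tends to zero uniformly, since $\log(K_i/K_{i'})$ is at least of order $(\log n)^{1/2}$. The average $\mathcal L$ of the $Q_n$ mixture likelihood ratios therefore satisfies

$$E_0\mathcal L^2\le1+o(1)+2(\log n)^{cc_1^4}/Q_n.$$

For small $c_1$ the right side tends to one, so the mixture is within $o(1)$ of $P_0$ in total variation. ∎

**Proof of Theorem 5.** The scores depend only on ranks, so we may take the marginals to be uniform. Put $\mathcal I_X=\mathcal I_Y=I$.

The preliminary empirical distribution function is within $\eta_n=O_p(n^{-3/8})$ of the identity. For $\varphi$ in the span of the first $d\le Jn^{1/3}$ basis functions, let $\mathcal E_X\varphi$ be the composition of $\varphi$ with this distribution function. By the Cauchy–Schwarz inequality,

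$$\|\mathcal E_X\varphi-\varphi\|^2\le2\eta_n^2\|\varphi'\|^2\le2\pi^2d^2\eta_n^2\|\varphi\|^2=o_p(1)\|\varphi\|^2.$$

This proves Lemma 1(a) for the coordinates in use. Inequality (13) holds because the copula densities in question are uniformly bounded.

For (14), let $x^0,y^0$ be the centred basis functions evaluated at independent uniform variables $S^0,T^0$. If $0<\eta=\|C\|_\infty<1$, write $1+C=(1-\eta)+\eta f$, where $f$ is a density bounded by two. Set $(S,T)=(S^0,T^0)$ with probability $1-\eta$, and otherwise draw $(S,T)$ independently from $f$. This coupling gives (14).

The covariance of $x^0$ differs from $I$ only in that its first diagonal entry is zero. This preserves all upper bounds and does not affect the limits in Lemma 6. Lemmas 1–4 and 6 therefore hold with $v=1$.

Finally, all the priors above have zero first row and column and satisfy $\|C\|_\infty\to0$, so $1+C$ is a copula density for large $n$. No perturbation of the marginals is needed, and Lemma 5 is replaced by the identity $E_0(\mathcal L_C\mathcal L_{C'})=(1+\langle C,C'\rangle)^n$. The proofs of Theorems 1–4 now apply. ∎
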